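\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wT}{\widehat{T}}
\newcommand{\wq}{\widehat{q}}
\newcommand{\wu}{\widehat{u}}
\newcommand{\wf}{\widehat{f}}
\newcommand{\wxi}{\widehat{\xi}}
\newcommand{\wla}{\widehat{\lambda}}
\newcommand{\Lie}{\mathrm{Lie}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\eps}{\varepsilon}

\title[Minimum-time strong optimality of a singular arc]{Minimum-time strong optimality of a singular arc: unbounded controls and orbits of non-constant dimension}
\author{Claude}
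\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the time optimality of a normal singular arc with smooth control, for a multi-input control-affine system whose controls may be unbounded. We assume that the orbits of the controlled vector fields have, along the arc, a linear model compatible with the adjoint covector. Their dimension may vary near the arc. We define a second variation, in general not quadratic, which involves the linear isotropy group of the model. We prove that boundedness of this group, a weak Legendre condition and positivity of the second variation imply strong-local optimality with quadratic growth. If the controls are unconstrained, and the data are analytic in the model or satisfy a Morse--Bott condition, these three conditions are also necessary for quadratic growth. The sufficient condition contains the theorem of Chittaro and Stefani, and requires neither constant dimension nor regularity of the singular manifold. In two examples we compute the exact time at which optimality is lost.
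\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the problem
\begin{equation}\label{eq:min}
\min T
\end{equation}
subject to
\begin{equation}\label{eq:sys}
\begin{cases}
\dot\xi=f_0(\xi)+\sum_{i=1}^m u_if_i(\xi),\\
\xi(0)\in N_0,\quad \xi(T)\in N_f,\\
u\in L^\infty([0,T],U).
\end{cases}
\end{equation}
Here $f_0,\dots,f_m$ are $C^\infty$ vector fields on a manifold $M$. The set $U\subset\R^m$ is arbitrary, and the case we have mainly in mind is $U=\R^m$. We are given an admissible triple $(\wxi,\wu,\wT)$, where $\wxi$ is the projection of a singular extremal $\wla$. We ask whether it is optimal in the following sense, taken from \cite{CS,PS11}.

\begin{definition}\label{def:opt}
The trajectory $\wxi$ is a \emph{strong-local minimizer} if, for some $\eps>0$ and some neighborhood $\mathcal O$ of its graph in $\R\times M$, no admissible trajectory with graph in $\mathcal O$ has final time in $(\wT-\eps,\wT)$.
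\end{definition}

The second order theory of singular extremals rests on the Goh transformation \cite{Goh}. Dmitruk used it to obtain closely matching necessary and sufficient conditions for weak and Pontryagin minima (see \cite{Dm} and the account in \cite{ABDL}). Both notions restrict the competing controls. Strong optimality was obtained by Hamiltonian methods in \cite{PS11} for one input, and in \cite{CS10} for several inputs spanning an involutive distribution. Related results concern concatenations with bang arcs \cite{PS18}, piecewise regular extremals \cite{AM} and short abnormal sub-Riemannian arcs \cite{Boa}.

The closest result is the main theorem of Chittaro and Stefani \cite[Theorem 5.2]{CS}. To our knowledge it is the most general one for several inputs with no bound on the controls. Let $\Lie(\ff)$ be the Lie algebra generated by $\ff=\{f_1,\dots,f_m\}$. The hypotheses of that theorem are the following.
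\begin{itemize}
\item[(CS1)] The fields $f_1,\dots,f_m$ are independent, and $\Lie(\ff)$ spans a distribution of constant dimension.
\item[(CS2)] $\wla$ is a normal singular extremal.
\item[(CS3)] $\wla$ annihilates $\Lie(\ff)$ (high order Goh condition).
\item[(CS4)] The matrix $\langle\wla,[f_i,[f_j,f_0]]\rangle$ is negative definite.
\item[(CS5)] Near $\wla$, the covectors that annihilate both $\Lie(\ff)$ and $[f_0,\Lie(\ff)]$ form a submanifold of codimension $m$ in the annihilator of $\Lie(\ff)$.
\item[(CS6)] The extended second variation, recalled in Appendix~\ref{app:CS}, is coercive.
\end{itemize}
The conclusion is that $\wxi$ is a strong-local minimizer between the integral manifolds of $\Lie(\ff)$ through its endpoints, and a strict one if either endpoint is fixed.

Hypotheses (CS1) and (CS5) are restrictive. The first fails when the arc runs through singular orbits of $\ff$, for instance along the axis of a controlled rotation. The second fails when the brackets of the controlled fields raise the rank of the Legendre form. They cannot simply be erased: in Section~\ref{sec:ex} we exhibit non-optimal arcs that satisfy all the other hypotheses. A different second variation is needed.

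We replace (CS1) and (CS3) by the existence of a \emph{tube} (Definition~\ref{def:tube}). This is a system of coordinates along the arc, adapted to $\wla$, in which the controlled fields act on the transversal variables through a linear group $\Gamma$. The tube is \emph{exact} if it describes the orbits of $\ff$ precisely. Constant dimension corresponds to a trivial $\Gamma$. For a normal singular arc with smooth control that has a tube, we prove the following.
\begin{itemize}
\item Suppose that $\Gamma$ is bounded, that a weak Legendre condition holds, and that the second variation of Section~\ref{sec:secvar} is positive. Then, for every $U$, the arc is a strong-local minimizer and satisfies a quadratic growth estimate (Theorem~\ref{th:suff}). Hypotheses (CS1)--(CS6) imply these conditions (Corollary~\ref{cor:CS}).
\item Suppose that $U=\R^m$, that the tube is exact, and that the data are analytic in the tube or satisfy a Morse--Bott condition. Then the three conditions are also necessary for quadratic growth (Theorem~\ref{th:iff}).
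\item In the same setting, suppose that the first two conditions hold and that the extremal has corank one on $[\tau,\wT]$, $\tau<\wT$. Then optimality alone implies positivity on $[0,\tau]$ (Theorem~\ref{th:jacobi}).
\end{itemize}
The group $\Gamma$ matters for the following reason. A bracket that vanishes along the arc is invisible to the classical second variation. With unbounded controls, however, it can turn a small deviation from the arc through a finite angle at no cost. Our results do not cover arcs that have no tube. Some assumption on the nearby orbits is unavoidable, because the jets of the system along the arc do not determine optimality (Remark~\ref{rem:flat}).

The proofs use two known ideas. The first is to factor out the fast motions. For regular orbits it appears in \cite{AS87,BR}, and for compact groups in \cite{KBG,MDES}; the paper \cite{MDES} allows singular orbits, and its reduced system, like ours, has a group element as a control. The second is to use limits of second order difference quotients in place of Hessians, as in the theory of second epi-derivatives \cite[Chapter 13]{RW}.

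Section~\ref{sec:not} contains the assumptions and Section~\ref{sec:secvar} the second variation. In Section~\ref{sec:geom} we compare \eqref{eq:sys} with a reduced system. The theorems are stated and proved in Section~\ref{sec:res}, and the examples follow in Section~\ref{sec:ex}. The Appendices contain the construction of tubes and the comparison with \cite{CS}.

\section{Notations and regularity assumptions}\label{sec:not}

We write $X\varphi$ for the derivative of a function $\varphi$ along a vector field $X$, and $[X,Y]=XY-YX$. We set $\wq_0=\wxi(0)$, $\wq_f=\wxi(\wT)$ and $\wf_t=f_0+\sum_i\wu_i(t)f_i$. The evaluation of $\Lie(\ff)$ at $q$ is $\Lie_q(\ff)$. The closed ball of radius $\delta$ centered at $0$ is $B_\delta$. The letters $C$ and $\kappa$ denote positive constants, which may change from line to line.

\begin{ass}\label{ass:ext}
The control $\wu$ is smooth, and $\wla$ is a solution of the adjoint equation of $\wf_t$ along $\wxi$ such that $\langle\wla,f_0\rangle=1$ and $\langle\wla,f_i\rangle=0$ for $i=1,\dots,m$.
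\end{ass}

We extend $\wu$ smoothly beyond $[0,\wT]$. We do not assume that $f_1,\dots,f_m$ are independent.

\begin{definition}\label{def:tube}
Let $V,Z$ be Euclidean spaces, and let $\Gamma\subset GL(V)$ be a connected Lie subgroup with Lie algebra $\mathfrak g$. The \emph{axis} is the subset $[0,\wT]\times\{0\}\times\{0\}$ of $\R\times V\times Z$. A \emph{tube} is a local diffeomorphism $\Phi$ from a neighborhood of the axis into $M$ such that, in the coordinates $(s,v,z)$ given by $\Phi$:
\begin{itemize}
\item[(T1)] $\wxi(t)=(t,0,0)$ and $\wla(t)=ds$ for $t\in[0,\wT]$;
\item[(T2)] $f_i=(0,X_iv,\beta_i)$ for $i=1,\dots,m$, where $X_i$ and $\beta_i$ are smooth functions of $(s,v,z)$ with values in $\mathfrak g$ and $Z$.
\end{itemize}
The tube is \emph{exact} if $\Lie_{(s,v,z)}(\ff)=\{0\}\times\mathfrak gv\times Z$ at every point.
\end{definition}

If $\Gamma$ is bounded, its closure $\overline\Gamma$ is a compact group. In that case we always give $V$ a $\overline\Gamma$-invariant inner product.

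\begin{ass}\label{ass:tube}
The reference extremal has a tube, which we fix once and for all.
\end{ass}

The next proposition, proved in Appendix~\ref{app:tube}, gives two general sources of tubes.

\begin{proposition}\label{prop:tube}
Let Assumption~\ref{ass:ext} and \textup{(CS3)} hold.
\begin{itemize}
\item[(a)] If $\Lie_q(\ff)$ has constant dimension near the arc, there is an exact tube with trivial $\Gamma$. It can be chosen analytic if $M$, $f_0,\dots,f_m$ and $\wu$ are analytic.
\item[(b)] Let a Lie group $\mathsf K$ act properly on $M$, and let $f_1,\dots,f_m$ be the fundamental fields of a set of generators of its Lie algebra. Suppose that the isotropy groups of the points $\wxi(t)$ are conjugate, and that each $\wla(t)$ is fixed by the identity component of the corresponding isotropy group. Then there is an exact tube with compact $\Gamma$.
\end{itemize}
\end{proposition}

From now on we work in the coordinates of the tube, and $D$ denotes the differential in $(v,z)$. Set
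\[
a=f_0s,\qquad L=\frac1a-1,\qquad G=\frac{f_0v}{a}\in V,\qquad E=|G|^2+|DL|^2 .
\]
On the axis we have $a=1$ and $f_0v=0$. Since $\wf_ts=a$, the adjoint equation for $\wla=ds$ says that $da=0$ there. Moreover $[f_j,[f_i,f_0]]s=f_jf_ia$. Hence
\begin{equation}\label{eq:axis}
L=0,\quad DL=0,\quad G=0,\quad f_jf_iL=-\langle\wla,[f_j,[f_i,f_0]]\rangle\qquad\text{on the axis.}
\end{equation}

Fix $\delta_0>0$ so small that, for every $t\in[0,\wT]$, the map $\Phi$ is injective and $a\ge1/2$ on $[t-3\delta_0,t+3\delta_0]\times B_{\delta_0}\times B_{\delta_0}$. Set
\[
\mathcal I_0=\{\Phi(0,0,z):|z|<\delta_0\},\qquad \mathcal I_f=\{\Phi(\wT,0,z):|z|<\delta_0\}.
\]
For an exact tube these are the local integral manifolds of $\Lie(\ff)$ through $\wq_0$ and $\wq_f$. As in \cite{CS}, whose integral manifolds we understand in this local sense, we take $N_0\subset\mathcal I_0$ and $N_f\subset\mathcal I_f$.

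For $\delta\le\delta_0$ let $\mathcal T_\delta=[0,\wT]\times B_\delta\times B_\delta$. A \emph{$\delta$-trajectory} is a solution of the differential equation in \eqref{eq:sys}, with control in $U$, that goes from $\{s=0\}$ to $\{s=\wT\}$ inside $\mathcal T_\delta$. Since $\dot s=a>0$, we parametrize it by $s$. Its duration $T$ satisfies
\begin{equation}\label{eq:time}
T-\wT=\int_0^{\wT}L(s,v(s),z(s))\,ds .
\end{equation}

\begin{remark}\label{rem:loc}
The arc $\wxi$ is a strong-local minimizer if and only if, for some $\delta$, it minimizes the time among the $\delta$-trajectories from $N_0$ to $N_f$. Indeed, a competitor with $|T-\wT|<\delta$ and graph in $\{(t,\Phi(s,v,z)):|s-t|,|v|,|z|<\delta\}$ lifts to a $\delta$-trajectory with $v(0)=v(\wT)=0$. Conversely, along a $\delta$-trajectory we have $|s-t|\le C\delta$, so its graph and final time are close to those of $\wxi$.
\end{remark}

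\begin{definition}
The arc has \emph{quadratic growth} if there are $\delta,c,K>0$ such that every $\delta$-trajectory satisfies
\begin{equation}\label{eq:QG}
T-\wT+K\big(|v(0)|^2+|v(\wT)|^2\big)\ \ge\ c\Big(\|v\|_\infty^2+\int_0^{\wT}E\,ds\Big).
\end{equation}
\end{definition}

The boundary term vanishes for trajectories from $\mathcal I_0$ to $\mathcal I_f$. Thus quadratic growth implies strong-local optimality between these sets.

\begin{definition}
The \emph{weak Legendre condition} (WLC) holds if, possibly after decreasing $\delta_0$,
\begin{equation}\label{eq:WLC}
E(s,0,z)\le C\,L(s,0,z)\qquad\text{for all }s\in[0,\wT],\ |z|\le\delta_0 .
\end{equation}
\end{definition}

This condition allows the form $\partial_z^2L$ to be degenerate. Assume it, and put $r^2=L(s,0,z)$, $r\ge0$. Taylor's formula in $v$ gives $E\le C(r^2+|v|^2)$ and $L\ge r^2/2-C|v|^2$. Therefore
\begin{equation}\label{eq:low}
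L\ge\kappa E-C|v|^2\qquad\text{on }\mathcal T_{\delta_0}.
\end{equation}

\section{Second variation}\label{sec:secvar}

\subsection{Construction of the second variation}

For $p\in V$ set
\[
h(s,v,p,z)=\langle p,G(s,v,z)\rangle-L(s,v,z).
\]
In this subsection $\Gamma$ is bounded and WLC holds. We maximize $h$ over the fast motions and then rescale:
\[
H_\delta(s,\eta,p)=\max_{g\in\overline\Gamma,\ |z|\le\delta}h(s,g\eta,gp,z),\qquad
H^\eps_\delta(s,\eta,p)=\eps^{-2}H_\delta(s,\eps\eta,\eps p).
\]

\begin{lemma}\label{lem:H}
Let $x=(\eta,p)$ and $x'=(\eta',p')$, with $\eps|\eta|,\eps|\eta'|\le\delta_0$. Uniformly in $s$, $\eps$ and $\delta\le\delta_0$,
\begin{gather}
-C|\eta||x|\le H^\eps_\delta(s,x)\le C|x|^2,\label{eq:Hb}\\
|H^\eps_\delta(s,x)-H^\eps_\delta(s,x')|\le C(|x|+|x'|)|x-x'|.\label{eq:Hl}
\end{gather}
\end{lemma}

\begin{proof}
By scaling we may take $\eps=1$. The lower bound follows from \eqref{eq:axis} by choosing $z=0$. The upper bound follows from \eqref{eq:low}, which gives
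\[
h(s,g\eta,gp,z)\le|p||G|-\kappa E+C|\eta|^2 .
\]
This inequality and the lower bound also show that $|G|+|DL|\le C|x|$ at $(s,g\eta,z)$ when $(g,z)$ is a maximizer for $x$. Using the same $(g,z)$ for $x'$, we get
\[
H_\delta(s,x')-H_\delta(s,x)\ge-|G||p-p'|-\big(C|p'|+|DL|+C|\eta-\eta'|\big)|\eta-\eta'| .
\]
Exchanging $x$ and $x'$ gives \eqref{eq:Hl}.
\end{proof}

\begin{definition}
We set
\begin{equation}\label{eq:HL}
\mathcal H_s(\eta,p)=\lim_{\delta\downarrow0}\ \limsup_{\eps\downarrow0}H^\eps_\delta(s,\eta,p),\qquad
\mathcal L_s(\eta,w)=\sup_{p\in V}\big\{\langle p,w\rangle-\mathcal H_s(\eta,p)\big\}.
\end{equation}
The \emph{second variation} on $[0,\tau]$ is the functional
\[
J_\tau(\eta)=\int_0^\tau\mathcal L_s(\eta(s),\dot\eta(s))\,ds,\qquad\eta\in H^1([0,\tau],V).
\]
It is \emph{positive} if $J_\tau(\eta)>0$ for every $\eta\not\equiv0$ with $\eta(0)=\eta(\tau)=0$.
\end{definition}

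The limit in $\delta$ exists because $H_\delta$ is nondecreasing in $\delta$. The function $\mathcal H_s$ is Borel in $s$, convex in $p$ and positively homogeneous of degree two. It satisfies \eqref{eq:Hb} and \eqref{eq:Hl}. In particular
\begin{equation}\label{eq:Lc}
\mathcal L_s(\eta,w)\ge\kappa|w|^2-C|\eta|^2,
\end{equation}
so $J_\tau$ is well defined, with values in $(-\infty,+\infty]$.

We call the arc \emph{tame} if, for all small $\delta$ and all $(s,\eta,p)$, the upper limit in \eqref{eq:HL} is a limit. Tameness is used only for the necessary conditions.

\subsection{Clean arcs and analytic arcs}

\begin{definition}
The arc is \emph{clean} if, near each point $(s_0,0,0)$ of the axis, there are smooth $Z$-valued vector fields $Y_1,\dots,Y_k$ such that:
\begin{itemize}
\item the matrix $\partial_z^2L[Y_i,Y_j]$ is positive definite at that point;
\item for $(s,v,p,z)$ near $(s_0,0,0,0)$, the equations $Y_1h=\dots=Y_kh=0$ imply $\partial_zh=0$.
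\end{itemize}
\end{definition}

This is a Morse--Bott condition. It holds with $k=\dim Z$ whenever $\partial_z^2L$ is positive definite on the axis. Under (CS1)--(CS5) it holds with $k=m$ and $Y_i=f_i$ (see Appendix~\ref{app:CS}). We denote by
\[
Q_s(v,p,z)=\langle p,DG(s,0,0)(v,z)\rangle-\tfrac12D^2L(s,0,0)[(v,z)]^2
\]
the quadratic part of $h$.

\begin{proposition}\label{prop:tame}
\textup{(a)} A clean arc satisfies WLC. If moreover $\Gamma$ is bounded, the arc is tame and
\begin{equation}\label{eq:clean}
\mathcal H_s(\eta,p)=\max_{g\in\overline\Gamma}\ \max_{z\in Z}\ Q_s(g\eta,gp,z).
\end{equation}
\textup{(b)} If $\Gamma$ is bounded, WLC holds, and $L,G$ are analytic in $(v,z)$, then the arc is tame.
\end{proposition}

\begin{proof}
(a) Fix $s_0$. Write $z=y+\sigma$, where $y$ lies in the span of the $Y_i(s_0,0,0)$, and $\sigma$ lies in the orthogonal complement of this span for the form $\partial_z^2L(s_0,0,0)$. By the implicit function theorem, the equations $Y_ih=0$ define locally a graph $y=y(s,v,p,\sigma)$ with $y(s,0,0,0)=0$. On this graph $\partial_zh=0$. Since $h$ is strictly concave in $y$, the graph maximizes $h$ in $y$. Since $\partial_zh=0$ on it, the maximum $\bar h(s,v,p)$ does not depend on $\sigma$. Hence, for each small $\delta$,
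\[
\max_{|z|\le\delta}h(s,v,p,z)=\bar h(s,v,p)\qquad\text{for $(v,p)$ near $0$.}
\]
The function $\bar h$ is smooth, and it is $O(|v|^2+|p|^2)$ by \eqref{eq:axis}. Its quadratic part at $s_0$ is $\max_yQ_{s_0}(v,p,y)$.

Differentiate the identity $\partial_\sigma h=0$ along the graph with respect to $(v,p,\sigma)$. Since $\partial_y\partial_\sigma h=0$ at the base point, we find that
\begin{equation}\label{eq:ker}
Q_{s_0}(v,p,y+\sigma)\ \text{ does not depend on }\sigma .
\end{equation}
This proves tameness and \eqref{eq:clean} when $\Gamma$ is bounded.

By compactness of $[0,\wT]$, there is $K>0$ such that $h\le K(|v|^2+|p|^2)$ for all small $(v,p,z)$. The choice $v=0$, $p=G/(2K)$ gives $|G|^2\le4KL$ at $(s,0,z)$. The choice $p=0$ shows that $\varphi=L+K|v|^2$ is nonnegative near the axis. Let $C$ bound $D^2\varphi$. Evaluating $\varphi$ at $(v,z)-D\varphi/C$, we get $|D\varphi|^2\le2C\varphi$ on a smaller neighborhood. At $v=0$ this reads $|DL|^2\le2CL$. Thus WLC holds.

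(b) For fixed $s,\eta,p,\delta$, the function $\eps\mapsto H_\delta(s,\eps\eta,\eps p)$ is the maximum of an analytic function over the compact semianalytic set $\overline\Gamma\times B_\delta$. It is therefore continuous and subanalytic, and has a Puiseux expansion at $0^+$ (see \cite{BM}). It is $O(\eps^2)$ by \eqref{eq:Hb}, so its quotient by $\eps^2$ converges.
\end{proof}

\section{Geometry near the reference extremal}\label{sec:geom}

For bounded $\Gamma$ we compare \eqref{eq:sys} with the \emph{reduced system}
\begin{equation}\label{eq:red}
\dot\eta=g^{-1}G(s,g\eta,z),\qquad\eta\in V .
\end{equation}
Its time is $s$, and its control is the pair $(g,z)\in\overline\Gamma\times B_\delta$.

\begin{lemma}\label{lem:proj}
Let $\Gamma$ be bounded. For every $\delta$-trajectory there is a Lipschitz curve $g(s)\in\Gamma$ such that $\eta=g^{-1}v$ solves \eqref{eq:red} with control $(g(s),z(s))$.
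\end{lemma}

\begin{proof}
By (T2), $dv/ds=G+Xv$, where $X=a^{-1}\sum_iu_iX_i$ is a bounded measurable function with values in $\mathfrak g$. Take the solution of $dg/ds=Xg$, $g(0)=I$.
\end{proof}

Suppose now that $U=\R^m$ and that the tube is exact; $\Gamma$ may be unbounded in this paragraph. Then $\ff$ is bracket generating on each leaf $\{s\}\times\Gamma v\times Z$, within the tube. Let two points be joined by a smooth path in a leaf, along which $|v|,|z|<\delta$. By the Rashevsky--Chow theorem \cite{AS}, they are also joined, within the same bounds, by finitely many flows $e^{rf_i}$. We call such a motion a \emph{jump}. For $\nu>0$, the constant control whose only nonzero component is $u_i=r/\nu$ produces the map $e^{\nu f_0+rf_i}$ in time $\nu$. Hence every jump is the limit, as $\nu\to0$, of trajectories of duration $O(\nu)$.

A \emph{relaxed control} on $[0,\tau]$ is a measurable family $\mu=(\mu_s)$ of probability measures on $\overline\Gamma\times B_\delta$. Its trajectory $\eta_\mu$ solves \eqref{eq:red} averaged with respect to $\mu_s$, with $\eta_\mu(0)=0$. For $\psi\in\{L,E\}$ we set
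\[
I_\psi(\mu)=\int_0^\tau\!\!\int\psi(s,g\eta_\mu(s),z)\,d\mu_s(g,z)\,ds .
\]

\begin{lemma}\label{lem:lift}
Let $U=\R^m$, let the tube be exact and let $\Gamma$ be bounded. Let $\mu$ be a relaxed control on $[0,\tau]$, carried by $\overline\Gamma\times B_{\delta/2}$, with $\|\eta_\mu\|_\infty<\delta$. Then there are trajectories $(s,v_k,z_k)$ of the original system, going from $(0,0,0)$ to $\{s=\tau\}$ in $\mathcal T_\delta$, such that
\[
|v_k|\to|\eta_\mu|\ \text{uniformly},\qquad z_k(\tau)\to0,\qquad\int_0^\tau\psi(s,v_k,z_k)\,ds\to I_\psi(\mu)\quad(\psi=L,E).
\]
\end{lemma}

\begin{proof}
Relaxed trajectories are uniform limits of trajectories with piecewise constant controls \cite[Chapter IV]{Wa}. We apply this fact to \eqref{eq:red} augmented by the two integrals. Since $\Gamma$ is dense in $\overline\Gamma$, it suffices to treat a piecewise constant control with values in $\Gamma\times B_{\delta/2}$. By adding a short last piece, we may also assume that $z=0$ near $\tau$.

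Refine the partition so that its mesh is at most $\theta$. At the beginning of each piece, make a jump that takes $z$ to its prescribed value and $v$ to $g_+g_-^{-1}v$, where $g_\pm$ are the values of $g$ on the two sides. At $s=0$ we have $v=0$, and only $z$ moves. These jumps exist because $\Gamma$ is connected and preserves $|v|$. Then follow $f_0$ to the end of the piece.

On each piece $dv/ds=G(s,v,z)$, and $z$ stays within $O(\theta)$ of its prescribed value. By Gronwall's lemma, $g^{-1}v=\eta_\mu+O(\theta)$. So the three limits hold for these broken curves as $\theta\to0$. For fixed $\theta$ there are finitely many jumps. We replace them by trajectories of duration $O(\nu)$ and let $\nu\to0$.
\end{proof}

The next lemma realizes the second variation by relaxed controls.

\begin{lemma}\label{lem:rec}
Let $\Gamma$ be bounded, let WLC hold and let the arc be tame. Let $\eta\in H^1([0,\tau],V)$ satisfy $\eta(0)=0$ and $J_\tau(\eta)<\infty$. Fix a small $\delta>0$ and $\rho>0$. Then, for all small $\eps$, there is a relaxed control $\mu$ on $\overline\Gamma\times B_\delta$ such that
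\[
\|\eta_\mu-\eps\eta\|_\infty\le\rho\eps,\qquad I_L(\mu)\le\eps^2\big(J_\tau(\eta)+\rho\big).
\]
\end{lemma}

\begin{proof}
Fix $N\ge1$. To a probability measure $\mu_s$ on $\overline\Gamma\times B_\delta$ we associate
\[
w=\eps^{-1}\!\int g^{-1}G(s,\eps g\eta(s),z)\,d\mu_s,\qquad
l=\eps^{-2}\!\int L(s,\eps g\eta(s),z)\,d\mu_s .
\]
The set of these measures is convex, compact and metrizable. So we can choose $\mu_s$, measurably in $s$, to minimize $l+\frac N2|w-\dot\eta(s)|^2$. By the minimax theorem the minimum equals
\[
m_\eps(s)=\max_{p\in V}\Big\{\langle p,\dot\eta(s)\rangle-H^\eps_\delta(s,\eta(s),p)-\frac{|p|^2}{2N}\Big\}.
\]
For fixed $s$, the maximizers $p$ stay bounded as $\eps\to0$, by \eqref{eq:Hb}. By tameness and \eqref{eq:Hl}, $H^\eps_\delta(s,\cdot)$ converges locally uniformly to a function which is at least $\mathcal H_s$. Hence
\[
\limsup_{\eps\downarrow0}m_\eps(s)\le\mathcal L_s(\eta(s),\dot\eta(s)).
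\]
The Dirac mass at $(I,0)$ shows that $m_\eps\le CN(1+|\dot\eta|^2)$. By Fatou's lemma, for small $\eps$,
\begin{equation}\label{eq:rec}
\int_0^\tau\Big(l+\frac N2|w-\dot\eta|^2\Big)ds\le J_\tau(\eta)+\frac\rho2 .
\end{equation}
Together with \eqref{eq:low} this gives
\[
N\|w-\dot\eta\|_{L^2}^2+\eps^{-2}\int_0^\tau\!\!\int|DL(s,\eps g\eta,z)|^2\,d\mu_s\,ds\le C,
\]
where, here and below, $C$ is independent of $N$ and $\eps$.

The error $e=\eta_\mu-\eps\eta$ satisfies $e(0)=0$ and $|\dot e|\le C|e|+\eps|w-\dot\eta|$. Hence $\|e\|_\infty\le C\eps N^{-1/2}$. By Taylor's formula and the Cauchy--Schwarz inequality,
\[
\Big|I_L(\mu)-\eps^2\!\int_0^\tau l\,ds\Big|\le\int_0^\tau\!\!\int\big(|DL(s,\eps g\eta,z)||e|+C|e|^2\big)\,d\mu_s\,ds\le C\eps^2N^{-1/2}.
\]
In view of \eqref{eq:rec}, it remains to take $N$ large.
\end{proof}

To meet the final constraint exactly we need some controllability. We say that $\wla$ has \emph{corank one} on an interval if its multiples are the only solutions of the adjoint equation that annihilate $\Lie_{\wxi(t)}(\ff)$ for all $t$ in that interval.

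\begin{lemma}\label{lem:steer}
Let $U=\R^m$, let the tube be exact, and let $\wla$ have corank one on $[\tau,\wT]$, where $\tau<\wT$. For every $\delta$ there is $K$ such that each point $q=(\tau,v,z)$ close enough to the axis can be steered to $(\wT,0,0)$ in $\mathcal T_\delta$ with
\[
\int_\tau^{\wT}L\,ds\le K(|v|^2+|z|^2).
\]
\end{lemma}

\begin{proof}
By the corank assumption there are finitely many times $t_j\in(\tau,\wT)$ such that the spaces $\Lie_{\wxi(t_j)}(\ff)$, carried to $\wq_f$ by the reference flow, span $\ker\wla(\wT)$.

We use a device that also appears in \cite[Appendix A]{CS}. Let $R=\dim Z$. By Krener's theorem \cite{Kr}, there are a composition $\Xi_j(r)=e^{r_Rf_{i_R}}\circ\dots\circ e^{r_1f_{i_1}}$ and a point $\bar r^j\in\R^R$, as small as we wish, at which $r\mapsto\Xi_j(r)(\wxi(t_j))$ has rank $R$. Set
\[
\Theta_j(r)=\Xi_j(\bar r^j)^{-1}\circ\Xi_j(r).
\]
Then $\Theta_j(\bar r^j)$ is the identity, and the derivative of $r\mapsto\Theta_j(r)(\wxi(t_j))$ at $\bar r^j$ has image $\Lie_{\wxi(t_j)}(\ff)$. We take $\bar r^j$ so small that the loop traced from $\wxi(t_j)$ stays in $\mathcal T_{\delta/2}$.

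Replace each of the $2R$ factors $e^{rf_i}$ of $\Theta_j(r^j)$ by $e^{\nu f_0+rf_i}$. Start from $q$, follow the reference flow from time $\tau$ to a time $T$, and insert the modified maps at the times $t_j$. The endpoint is a smooth function of $(q,\nu,(r^j),T)$. At $(\wxi(\tau),0,(\bar r^j),\wT)$ it equals $\wq_f$. It is a submersion in $((r^j),T)$ there, because $\langle\wla(\wT),\wf_{\wT}\rangle=1$. By the implicit function theorem we reach $\wq_f$ with
\[
\sum_j|r^j-\bar r^j|+|T-\wT|\le C(|v|+|z|+\nu).
\]
We may assume $q\ne\wxi(\tau)$, and we take $\nu=|v|^2+|z|^2$. The inserted pieces last $O(\nu)$ in total. Outside them the trajectory is within $O(\sqrt\nu)$ of the axis, so $L=O(\nu)$ by \eqref{eq:axis}. Thus $\int L\,ds=O(\nu)$.
\end{proof}

\section{The result}\label{sec:res}

\begin{theorem}[Sufficient condition]\label{th:suff}
Let Assumptions~\ref{ass:ext} and~\ref{ass:tube} hold, and suppose that
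\begin{itemize}
\item[(i)] $\Gamma$ is bounded;
\item[(ii)] WLC holds;
\item[(iii)] the second variation is positive on $[0,\wT]$.
\end{itemize}
Then the arc has quadratic growth, with constants independent of $U$. In particular $\wxi$ is a strong-local minimizer between $\mathcal I_0$ and $\mathcal I_f$. If \textup{(CS4)} also holds, it is a strict strong-local minimizer between $\wq_0$ and $\mathcal I_f$, and between $\mathcal I_0$ and $\wq_f$.
\end{theorem}

\begin{proof}
It suffices to treat $U=\R^m$. Suppose that quadratic growth fails. For each large $k$, choose a $(1/k)$-trajectory that violates \eqref{eq:QG} with $K=k$ and $c=1/k$. Along it, set $\eps_k=\|v_k\|_\infty$, $E_k=\int E\,ds$ and $L_k=\int L\,ds$. By \eqref{eq:time},
\begin{equation}\label{eq:viol}
L_k+k\big(|v_k(0)|^2+|v_k(\wT)|^2\big)<\frac1k(\eps_k^2+E_k).
\end{equation}
By \eqref{eq:low}, for large $k$,
\[
\frac\kappa2E_k+k\big(|v_k(0)|^2+|v_k(\wT)|^2\big)<C\eps_k^2 .
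\]
Hence $0<\eps_k\le1/k$ and $E_k\le C\eps_k^2$. Then \eqref{eq:viol} gives $\limsup_k\eps_k^{-2}L_k\le0$.

Let $g_k$ be given by Lemma~\ref{lem:proj}, and set $\eta_k=\eps_k^{-1}g_k^{-1}v_k$. Then $\|\eta_k\|_\infty=1$, the endpoint values of $\eta_k$ tend to $0$, and
\[
\|\dot\eta_k\|_{L^2}^2\le\eps_k^{-2}E_k\le C .
\]
A subsequence converges, uniformly and weakly in $H^1$, to a function $\eta$ with $\|\eta\|_\infty=1$ and $\eta(0)=\eta(\wT)=0$.

Fix $p\in L^\infty([0,\wT],V)$ and $\delta>0$. For $k\ge1/\delta$, the definition of $H_\delta$ gives
\[
\eps_k^{-2}L_k\ge\int_0^{\wT}\big(\langle p,\dot\eta_k\rangle-H^{\eps_k}_\delta(s,\eta_k,p)\big)\,ds .
\]
Let $k\to\infty$, using Lemma~\ref{lem:H} and Fatou's lemma. Then let $\delta\to0$, using dominated convergence. We obtain
\begin{equation}\label{eq:dual}
\int_0^{\wT}\big(\langle p,\dot\eta\rangle-\mathcal H_s(\eta,p)\big)\,ds\le0 .
\end{equation}
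Let $p_1=0,p_2,\dots$ be a dense sequence in $V$. Apply \eqref{eq:dual} to a measurable function $p(s)$ that maximizes the integrand over $\{p_1,\dots,p_n\}$. As $n\to\infty$, monotone convergence gives $J_{\wT}(\eta)\le0$. This contradicts (iii), so quadratic growth holds. Optimality follows from Remark~\ref{rem:loc}.

Now assume (CS4), and consider a $\delta$-trajectory from $\mathcal I_0$ to $\mathcal I_f$ with $T=\wT$. By \eqref{eq:QG}, $DL=0$ along it, and so $f_iL=0$ for $i=1,\dots,m$. Differentiating in time, we get
\[
f_0f_iL+\sum_{j=1}^mu_j\,f_jf_iL=0\qquad\text{a.e.}
\]
By \eqref{eq:axis} and (CS4), the matrix $(f_jf_iL)$ is invertible on $\mathcal T_\delta$ for small $\delta$. Thus $u$ and $\wu$ are given by the same smooth feedback. If the trajectory shares its initial or its final point with $\wxi$, it coincides with $\wxi$.
\end{proof}

\begin{theorem}[Characterization of quadratic growth]\label{th:iff}
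Let Assumptions~\ref{ass:ext} and~\ref{ass:tube} hold, with an exact tube and $U=\R^m$. Suppose that the arc is clean, or that $L$ and $G$ are analytic in $(v,z)$. Then the arc has quadratic growth if and only if \textup{(i)}, \textup{(ii)} and \textup{(iii)} hold.

The necessity of \textup{(i)} and \textup{(ii)} requires neither cleanness nor analyticity.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{th:suff}. Assume \eqref{eq:QG}.

(i) Let $g\in\Gamma$ and $|v_0|=1$, and join $I$ to $g$ by a path $\gamma$ in $\Gamma$. For small $\eps$ the path $\eps\gamma v_0$ stays in $\{|v|<\delta\}$. Jump from $(0,\eps v_0,0)$ to $(0,\eps gv_0,0)$ and back, and then apply $\wu$ until $s=\wT$. This last part does not depend on $g$, and it stays within $O(\eps)$ of the axis, where $L=O(\eps^2)$. Approximating the jumps by trajectories, we obtain from \eqref{eq:QG}
\[
c\,\eps^2|gv_0|^2\le C\eps^2,
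\]
with $C$ independent of $g$ and $v_0$. Hence $\Gamma$ is bounded.

Quadratic growth does not depend on the norm of $V$, so we now use an invariant one. By Lemma~\ref{lem:lift}, every relaxed control on $[0,\wT]$ that is carried by $\overline\Gamma\times B_{\delta/2}$ and has $\|\eta_\mu\|_\infty<\delta$ satisfies
\begin{equation}\label{eq:QGr}
I_L(\mu)+K|\eta_\mu(\wT)|^2\ge c\big(\|\eta_\mu\|_\infty^2+I_E(\mu)\big).
\end{equation}

(ii) Fix $t\in[0,\wT)$ and $|\bar z|\le\delta/2$. Take $g\equiv I$, with $z=\bar z$ on $[t,t+\theta]$ and $z=0$ elsewhere. Then $\eta_\mu=O(\theta)$. By \eqref{eq:axis}, inequality \eqref{eq:QGr} gives
\[
\theta L(t,0,\bar z)\ge c\,\theta E(t,0,\bar z)-O(\theta^2).
\]
Divide by $\theta$ and let $\theta\to0$. This yields \eqref{eq:WLC}, which extends to $t=\wT$ by continuity.

(iii) The arc is now tame, by Proposition~\ref{prop:tame}. Let $\eta(0)=\eta(\wT)=0$ and $J_{\wT}(\eta)<\infty$. Insert in \eqref{eq:QGr} the controls of Lemma~\ref{lem:rec}, applied with $\delta/2$. Dividing by $\eps^2$ and letting $\rho\to0$, we get $J_{\wT}(\eta)\ge c\|\eta\|_\infty^2$.
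\end{proof}

The next theorem assumes only optimality, with no growth estimate.

\begin{theorem}[Jacobi necessary condition]\label{th:jacobi}
Let Assumptions~\ref{ass:ext} and~\ref{ass:tube} hold, with an exact tube and $U=\R^m$. Suppose that \textup{(i)} and \textup{(ii)} hold and that the arc is tame. Let $\wla$ have corank one on $[\tau,\wT]$, where $0<\tau<\wT$. If $\wxi$ is a strong-local minimizer between $\wq_0$ and $\wq_f$, then the second variation is positive on $[0,\tau]$.
\end{theorem}

\begin{proof}
Take $\delta$ as in Remark~\ref{rem:loc}. Let $\eta\in H^1([0,\tau],V)$ satisfy $\eta(0)=0$ and $J_\tau(\eta)<\infty$. For $\rho>0$ and small $\eps$, Lemmas~\ref{lem:rec} and~\ref{lem:lift} give a trajectory from $(0,0,0)$ to a point $(\tau,v,z)$ such that
\[
|v|+|z|\le\eps(|\eta(\tau)|+2\rho),\qquad\int_0^\tau L\,ds\le\eps^2(J_\tau(\eta)+2\rho).
\]
Continue it to $\wq_f$ by Lemma~\ref{lem:steer}. By optimality and \eqref{eq:time}, letting $\rho\to0$, we get
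\[
J_\tau(\eta)+K|\eta(\tau)|^2\ge0 .
\]

Let $A_s=\partial_vG(s,0,0)$. The choice $(g,z)=(I,0)$ gives $\mathcal H_s(\eta,p)\ge\langle p,A_s\eta\rangle-C|\eta|^2$, and hence $\mathcal L_s(\eta,A_s\eta)\le C|\eta|^2$. A function on $[0,t]$ can be continued to $[0,\tau]$ by solving $\dot\eta=A_s\eta$. So there is a constant $K'$ such that
\begin{equation}\label{eq:pen}
J_t(\eta)+K'|\eta(t)|^2\ge0\qquad\text{whenever }t\le\tau\text{ and }\eta(0)=0 .
\end{equation}

Now let $\eta\not\equiv0$ vanish at $0$ and at $\tau$, and let $\tau'$ be the last point of its support. Choose $t<\tau'$ close to $\tau'$ with $\eta(t)\ne0$. By \eqref{eq:Lc} and the Poincar\'e inequality on $[t,\tau']$,
\[
\int_t^\tau\mathcal L_s(\eta,\dot\eta)\,ds\ge\frac\kappa2\int_t^{\tau'}|\dot\eta|^2ds\ge\frac{\kappa\,|\eta(t)|^2}{2(\tau'-t)}>K'|\eta(t)|^2 .
\]
Adding \eqref{eq:pen} gives $J_\tau(\eta)>0$.
\end{proof}

\begin{corollary}\label{cor:CS}
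Hypotheses \textup{(CS1)--(CS6)} imply those of Theorem~\ref{th:suff}, with an exact tube, a trivial group $\Gamma$ and a clean arc. Thus Theorem~\ref{th:suff} contains \cite[Theorem 5.2]{CS}, and adds the estimate \eqref{eq:QG} to its conclusion.
\end{corollary}

The proof is in Appendix~\ref{app:CS}.

\section{Examples}\label{sec:ex}

In the examples $U=\R^m$ with $m=2$, and $M$ is a neighborhood of the $s$-axis in $\R\times V\times Z$. We prescribe $L$ and $G$, and set
\[
f_0=(1+L)^{-1}(\partial_s+G\cdot\partial_v).
\]
The reference extremal is given by $\wu=0$, $\wxi(t)=(t,0,0)$ and $\wla=ds$. In both examples $\partial_zG$ is onto along the axis. By the adjoint equation, $\wla$ then has corank one on every interval.

\subsection{Orbits of non-constant dimension}

Let $V=Z=\R^2$, and fix $0<\theta<1$. Take
\[
f_1=\partial_{z_1},\qquad f_2=\partial_{z_2}+z_1(v_1\partial_{v_2}-v_2\partial_{v_1}),\qquad
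G=(z_1,\theta z_2),\qquad L=\tfrac12(|z|^2-v_2^2).
\]
The bracket $[f_1,f_2]$ is the rotation field of $V$. So $\Lie_q(\ff)$ has dimension $2$ on $\{v=0\}$ and dimension $3$ elsewhere. The identity is an exact tube with $\Gamma=SO(2)$, and the arc is clean.

Hypotheses (CS2)--(CS4) hold. By Lemma~\ref{lem:CS}, the extended second variation of \cite{CS} is $\frac12\int(|z|^2-v_2^2)$, with $\dot v=(z_1,\theta z_2)$ and $v(0)=v(\wT)=0$. It is coercive for $\wT<\pi/\theta$. We claim that $\wxi$ is a strong-local minimizer for $\wT<T_c$, and is not one for $\wT>T_c$, where
\[
T_c=2\sqrt{1-\theta^2}+\frac2\theta\arcsin\theta\ <\ \min\Big\{4,\frac\pi\theta\Big\}.
\]

By \eqref{eq:clean},
\[
\mathcal H(\eta,p)=\tfrac12\max_{g\in SO(2)}\big\{(gp)_1^2+\theta^2(gp)_2^2+(g\eta)_2^2\big\}.
\]
Hence, for $P\in\R$,
\[
\mathcal H(\eta,P\eta)=\tfrac12\psi(P)|\eta|^2,\qquad\psi(P)=\max\{P^2,\ \theta^2P^2+1\}.
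\]
A direct computation gives $\int_\R dP/\psi(P)=T_c$. Comparing $\psi$ with $\max\{P^2,1\}$ and with $\theta^2P^2+1$ gives the two bounds on $T_c$.

Let $\wT<T_c$. For small $\eps>0$, the equation $\dot P=-\psi(P)-\eps$ has a solution on $[0,\wT]$. Then
\[
\mathcal L(\eta,\dot\eta)\ge P\langle\eta,\dot\eta\rangle-\tfrac12\psi(P)|\eta|^2=\frac{d}{ds}\Big(\tfrac12P|\eta|^2\Big)+\frac\eps2|\eta|^2 .
\]
So the second variation is positive, and Theorem~\ref{th:suff} applies.

Now let $P$ be the solution of $\dot P=-\psi(P)$ on $(0,T_c)$ that runs from $+\infty$ to $-\infty$. Set $\eta=(\psi(P)^{-1/2},0)$. This function is Lipschitz, vanishes at both ends, and satisfies $\dot\eta=\frac12\psi'(P)\eta$ a.e. The maximum that defines $\mathcal H(\eta,P\eta)$ is attained at $g=I$ or at the rotation by $\pi/2$. In either case $\dot\eta$ is the gradient in $p$ of the active term. Thus $\dot\eta\in\partial_p\mathcal H(\eta,P\eta)$, and
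\[
\mathcal L(\eta,\dot\eta)=\frac{d}{ds}\Big(\tfrac12P|\eta|^2\Big).
\]
Since $P/\psi(P)\to0$ at both ends, $J_{T_c}(\eta)=0$. For $\wT>T_c$, Theorem~\ref{th:jacobi} with $\tau=T_c$ shows that $\wxi$ is not a minimizer, even between its endpoints.

As $\theta\to0$ the classical conjugate time $\pi/\theta$ tends to infinity, while optimality is always lost before time $4$.

\subsection{A degenerate Legendre form}

Let $V=\R$ and $Z=\R^3$, and fix $\alpha>0$. Take
\[
f_1=\partial_{z_1},\qquad f_2=\partial_{z_2}+z_1\partial_{z_3},\qquad
G=z_1+\alpha z_3^2,\qquad L=\tfrac12(z_1^2+z_2^2+z_3^4-v^2).
\]
Here (CS1)--(CS4) hold. By Lemma~\ref{lem:CS}, (CS6) holds for $\wT<\pi$. The identity is an exact tube with trivial $\Gamma$, the data are analytic, and WLC is immediate. Maximizing $h$ in $z$ gives
\[
\mathcal H(\eta,p)=\tfrac12\big(p^2+\alpha^2p_+^2+\eta^2\big),\qquad p_+=\max\{p,0\}.
\]
For $\pm\eta\ge0$ we have $\mathcal H(\eta,P\eta)=\frac12\psi_\pm(P)\eta^2$, where $\psi_\pm(P)=1+P^2+\alpha^2(\pm P)_+^2$. For both signs,
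\[
\int_\R\frac{dP}{\psi_\pm(P)}=T_c:=\frac\pi2\Big(1+\frac1{\sqrt{1+\alpha^2}}\Big)<\pi .
\]
We repeat the previous argument. For positivity we use the function equal to $\frac12P_\pm(s)\eta^2$ on $\{\pm\eta\ge0\}$, where $\dot P_\pm=-\psi_\pm(P_\pm)-\eps$. For the null variation we use $\eta=\psi_+(P)^{-1/2}$, where $\dot P=-\psi_+(P)$.

Thus $\wxi$ is a strong-local minimizer for $\wT<T_c$, and is not one for $\wT>T_c$. In particular the theorem of \cite{CS} becomes false if (CS5) alone is removed.

\begin{remark}\label{rem:flat}
For $U=\R^m$, optimality is not determined by the jets of the system along the arc. Take $V=\R$, $Z=\R^2$, $f_i=\partial_{z_i}$, $G=z_1$ and $L=\frac12|z|^2$. The arc is optimal by \eqref{eq:time}. Now add $z_1e^{-1/v^2}\partial_s$ to $f_2$; this changes no jet along the arc. We can reach $v=\eps$ and return with a delay $O(\eps^2)$. While $v=\eps$, many small loops in $z$ advance $s$ by a small amount independent of $\eps$, in arbitrarily short time. So the arc is no longer optimal.
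\end{remark}

\appendix

\section{Existence of tubes}\label{app:tube}

\begin{proof}[Proof of Proposition~\ref{prop:tube}]
(a) Fix a Riemannian metric. By (CS3), the involutive distribution $\mathcal D$ spanned by $\Lie(\ff)$ is contained in $\ker\wla(t)$ along the arc. Choose a smooth family of linear isomorphisms $\iota_t$ from a fixed space $V$ onto the orthogonal complement of $\mathcal D$ in $\ker\wla(t)$. Extend it slightly beyond $[0,\wT]$, and set $\Psi(s,v)=\exp_{\wxi(s)}\iota_sv$. Choose a frame $Y_1,\dots,Y_R$ of $\mathcal D$ along $\Psi$, and set
\[
\Phi(s,v,z)=\exp^{\mathcal D}_{\Psi(s,v)}\Big(\sum_jz_jY_j(s,v)\Big),
\]
where $\exp^{\mathcal D}$ is the exponential map of the leaves of $\mathcal D$.

Along the axis, $d\Phi$ sends $\partial_s$ to $\wf_t$, and maps $V\times Z$ isomorphically onto $\ker\wla$. Hence $\Phi$ is a local diffeomorphism near the axis, and (T1) holds. The $z$-slices are mapped into leaves, which gives (T2) and exactness with trivial $\Gamma$. For analytic data, use an analytic metric and obtain the frames by parallel transport.

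(b) We use standard facts on proper actions \cite[Chapter 2]{DK}. The isotropy group $\mathsf H$ of $\wq_0$ is compact, and $M$ has a $\mathsf K$-invariant metric. The points whose isotropy group is conjugate to $\mathsf H$ form a submanifold. The map $(k,c)\mapsto kc$, where $c$ ranges over the points with isotropy group $\mathsf H$, is a fiber bundle over it. So we can write $\wxi(t)=k(t)c(t)$, with $k$ and $c$ smooth and $c(t)$ fixed by $\mathsf H$.

The covector $k(t)^*\wla(t)$ annihilates the tangent space to the orbit at $c(t)$, and it is fixed by the identity component $\mathsf H^0$. Let $V_t$ be the orthogonal complement of that tangent space in the kernel of this covector. It is $\mathsf H^0$-invariant. Parallel transport for the projected Levi-Civita connection gives equivariant isometries $\iota_t:V=V_0\to V_t$. Extend $k$, $c$ and $\iota$ slightly beyond $[0,\wT]$, keeping $c$ fixed by $\mathsf H$ and $\iota$ equivariant. Let $Z$ be a complement of the Lie algebra of $\mathsf H$ in that of $\mathsf K$, and set
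\[
\Phi(s,v,z)=k(s)\,e^z\exp_{c(s)}\iota_sv .
\]
As in (a), $\Phi$ is a local diffeomorphism and satisfies (T1).

For fixed $s$, the map $(z,b)\in Z\times\mathsf H^0\mapsto k(s)e^zb\in\mathsf K$ is a local diffeomorphism for small $z$. At its points with $b=1$, a right-invariant field of $\mathsf K$ has components $\beta(s,z)$ and $X(s,z)$, and every pair of values occurs. By equivariance, the corresponding fundamental field reads $(0,Xv,\beta)$. This gives (T2) and exactness, with $\Gamma$ the image of $\mathsf H^0$ in $O(V)$.
\end{proof}

\section{Comparison with the extended second variation}\label{app:CS}

Let $\widehat S_t$ be the flow of $\wf_t$, and let $g^i_t=\widehat S_{t*}^{-1}f_i\circ\widehat S_t$, so that $\dot g^i_t=\widehat S_{t*}^{-1}[\wf_t,f_i]\circ\widehat S_t$. Let $\beta$ be a function that is constant on $\mathcal I_0$, with $d\beta(\wq_0)=-\wla(0)$. The extended second variation of \cite{CS} is
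\[
J''=\int_0^{\wT}\Big(\sum_iw_i\,\zeta(\dot g^i_t\beta)+\frac12\sum_{i,j}w_iw_j\,[\dot g^i_t,g^j_t]\beta\Big)(\wq_0)\,dt .
\]
It is defined on the pairs $(\zeta(0),w)\in\Lie_{\wq_0}(\ff)\times L^2$ for which the solution of $\dot\zeta=\sum_iw_i\dot g^i_t(\wq_0)$ satisfies $\zeta(\wT)=0$. Hypothesis (CS6) is its coercivity on this space.

Set $\chi=\widehat S_{t*}\zeta$ and $\omega=\chi-\sum_iw_if_i(\wxi)$. We denote components in the tube by superscripts, and the Jacobian of $\wf_t$ by $\wf_t'$. Then
\begin{equation}\label{eq:chi}
\dot\chi=\wf_t'\chi+\sum_iw_i[\wf_t,f_i],\qquad\chi(\wT)=0 .
\end{equation}

\begin{lemma}\label{lem:CS}
Let the tube be exact, and suppose that $\Gamma$ is trivial or $\wu=0$. Every solution of \eqref{eq:chi} satisfies $\omega^s=0$ and $\dot\omega^v=DG\,\omega$. It has $\chi(0)\in\Lie_{\wq_0}(\ff)$ if and only if $\omega^v(0)=0$, and in that case
\[
J''=\frac12\int_0^{\wT}D^2L[\omega]^2\,dt .
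\]
\end{lemma}

\begin{proof}
On the axis the $f_i$ are $Z$-valued, so $\omega$ and $\chi$ have the same $s$- and $v$-components. We have $[\wf_t,f_i]s=-f_ia$ everywhere. On the axis we also have $da=0$ and $[\wf_t,f_i]v=-DG\,f_i$. Since $\sum_i\wu_iX_i=0$, equation \eqref{eq:chi} gives $\dot\chi^s=0$, hence $\chi^s=0$, and then $\dot\chi^v=DG\,\omega$. The statement on $\chi(0)$ follows from exactness.

Let $\beta_t=\beta\circ\widehat S_t^{-1}$. The function $\beta_t+s$ has a critical point at $\wxi(t)$; call $P_t$ its Hessian there. We have $(\partial_t+\wf_t)(\beta_t+s)=a$, and the Hessian of $a$ on the axis is minus that of $L$. Therefore
\[
\frac{d}{dt}P_t[\chi]^2=-D^2L[\chi]^2+2\sum_iw_iP_t\big[\chi,[\wf_t,f_i]\big].
\]
Writing $\beta_t=(\beta_t+s)-s$, we also get
\[
\zeta(\dot g^i_t\beta)=P_t\big[\chi,[\wf_t,f_i]\big]-D^2L[\chi,f_i],\qquad
[\dot g^i_t,g^j_t]\beta=-f_jf_ia=D^2L[f_i,f_j].
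\]
So the integrand of $J''$ equals $\frac12D^2L[\omega]^2+\frac12\frac{d}{dt}P_t[\chi]^2$. The boundary term at $\wT$ vanishes because $\chi(\wT)=0$. The one at $0$ vanishes because $\chi(0)$ is tangent to $\mathcal I_0$, where $\beta+s$ is constant.
\end{proof}

In the examples of Section~\ref{sec:ex} we have $w_i=\chi^{z_i}-\omega^{z_i}$ for $i=1,2$. Integrating \eqref{eq:chi} backwards gives $|\zeta(0)|+\|w\|_{L^2}\le C\|(\omega^{z_1},\omega^{z_2})\|_{L^2}$. The coercivity claims made there then follow from Wirtinger's inequality.

\begin{proof}[Proof of Corollary~\ref{cor:CS}]
Under (CS1)--(CS4) the control $\wu$ is smooth \cite[Section 2]{CS}. Proposition~\ref{prop:tube}(a) then gives an exact tube with trivial $\Gamma$.

We first show that the arc is clean, with $Y_i=f_i$. The matrix $\partial_z^2L[f_i,f_j]$ is positive definite by \eqref{eq:axis} and (CS4). For small $(v,p,z)$, the covector $\ell=(1-h)\,ds+\langle p,dv\rangle$ at $(s,v,z)$ is close to $\wla(s)$ and annihilates $\Lie(\ff)$. For every $Z$-valued field $Y$, a direct computation gives
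\[
Yh=a^{-1}\langle\ell,[Y,f_0]\rangle .
\]
By (CS4), the equations $\langle\ell,[f_i,f_0]\rangle=0$ define a submanifold of codimension $m$ in the annihilator of $\Lie(\ff)$. It contains the submanifold in (CS5), which has the same dimension, so the two coincide near $\wla$. Hence $f_1h=\dots=f_mh=0$ implies $\partial_zh=0$. The arc is therefore clean, and WLC follows from Proposition~\ref{prop:tame}.

It remains to prove (iii). Let $F_s\subset Z$ be the span of the $f_i(\wxi(s))$, and let $\Pi_s$ be the projection onto $F_s$ that is orthogonal for $\partial_z^2L$. By \eqref{eq:ker}, $DG(v,z)$ and $D^2L[(v,z)]^2$ depend on $z$ only through $\Pi_sz$. By \eqref{eq:clean} and convex duality,
\[
\mathcal L_s(\eta,\dot\eta)=\min\big\{\tfrac12D^2L[(\eta,y)]^2:\ y\in F_s,\ DG(\eta,y)=\dot\eta\big\},
\]
with $\min\emptyset=+\infty$.

Let $\eta\not\equiv0$ vanish at $0$ and $\wT$, with $J_{\wT}(\eta)<\infty$. The minimizer $y(s)$ above is unique and measurable. It belongs to $L^2$, because $\partial_z^2L$ is uniformly positive on $F_s$. Solve \eqref{eq:chi} backwards, with $w$ defined by the feedback
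\[
\sum_iw_if_i=\Pi_s\chi^z-y .
\]
Then $\Pi_s\omega^z=y$. By Lemma~\ref{lem:CS}, $\omega^v$ and $\eta$ solve the same linear equation and vanish at $\wT$, so $\omega^v=\eta$. The pair $(\zeta(0),w)$ is therefore admissible and nonzero, and $J_{\wT}(\eta)=J''>0$ by (CS6).
\end{proof}

\end{document}
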